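\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Policy Learning under Unobserved Confounding:\\
Adaptive Fast Rates with Slowly Learnable Nuisances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a max-min treatment policy can be learned under the marginal sensitivity model. Jin, Xu, Zheng and Zhou (2025) obtain regret $O(\sqrt{V/n})$ over a class of VC dimension $V$ when every nuisance function is estimated at rate $o(n^{-1/4})$. We give a procedure that tolerates much slower nuisance rates and has smaller regret when the best policy is well separated. Let the outcome nuisances and the propensity score have H\"older smoothness $s$ and $s_e$ in $d$ covariates, let the outcome density be $\beta$-H\"older in the outcome, and let $\nu$ be the margin exponent. Up to a factor $n^{o(1)}$, the minimax regret for both worst-case welfare and worst-case improvement is
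\[
(V/n)^{1/(2-\nu)}+n^{-\zeta/(1-\nu)},\qquad
\zeta=\min\Big\{\frac{s+s_e}{d},\ \frac{2s}{d},\ \frac{(2+\beta)s}{2s+d}\Big\}.
\]
One procedure attains this rate without knowing $s$, $s_e$, $\beta$ or $\nu$. It adds a multilevel correction to the doubly robust score and leaves the policy optimization step unchanged. With a Lipschitz density and $s_e\ge s$, the smoothness needed for root-$n$ regret falls from $d/2$ to $d/4$, and to $d/8$ when $\nu=1/2$. Neither threshold can be lowered. We also show that the uncorrected score can fail to give root-$n$ regret for every $s<d/2$, whichever quantile learner is used.

\medskip
\noindent\textit{JEL codes}: C14, C21, C44

\noindent\textit{Keywords}: Sensitivity Analysis, Treatment Choice, Margin Condition, Bias Correction, Minimax Rates
\end{abstract}

\section{Introduction}

An agency that decides who is offered a training course or a preschool place often has to learn from records in which people chose these programs for themselves. If the reasons for their choices were not recorded, the welfare of a new assignment rule is only partially identified. The marginal sensitivity model (MSM) of Tan (2006) limits how far hidden factors can move the odds of treatment. Kallus and Zhou (2021) proposed choosing the rule that does best against the least favorable confounding within that limit.

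Jin, Xu, Zheng and Zhou (2025), henceforth JXZZ, carry out this program with sharp bounds and doubly robust scores. Their main guarantee, Theorem 4.1, bounds the expected regret by $O(\sqrt{V/n})$ for a policy class of VC dimension $V$. It requires that the propensity score, certain conditional quantiles and the associated tail means all be estimated at rate $o(n^{-1/4})$.

That theorem leaves three questions open. First, its rate condition is demanding. A function of $d$ covariates with smoothness $s$ can be estimated at best at rate $n^{-s/(2s+d)}$ (Stone, 1982), so the condition amounts to $s>d/2$. Double robustness does not help with the quantile, whose error enters the bias as its own square even when the propensity score is known. Second, the bound does not improve when the best policy is clearly better than its competitors. Third, there is no lower bound, so one cannot tell which limitations belong to the method and which to the problem.

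\subsection{Main Contributions}

We answer these questions over H\"older classes. Let $s$ be the smoothness of the quantiles and of the adversarial outcome regressions, and $s_e$ that of the propensity score. Let $\beta\in(0,1]$ be the smoothness of the conditional outcome density as a function of the outcome. Put
\begin{equation}\label{eq:zeta}
\zeta=\min\{\zeta_1,\zeta_2,\zeta_3\},\qquad
\zeta_1=\frac{s+s_e}{d},\quad \zeta_2=\frac{2s}{d},\quad \zeta_3=\frac{(2+\beta)s}{2s+d}.
\end{equation}
Theorem \ref{thm:upper} gives a policy whose expected regret is $O(\sqrt{V/n})+n^{-\zeta+o(1)}$. The first term carries the same variance factor as in JXZZ. If a margin condition holds with exponent $\nu\in[0,1]$, the same policy has expected regret
\[
O\big((V\log n/n)^{1/(2-\nu)}\big)+n^{-\zeta/(1-\nu)+o(1)}.
\]
No convergence rate is assumed, every $V\le n$ is allowed, and the procedure uses none of $s,s_e,\beta,\nu$. Theorem \ref{thm:lower} shows that both exponents are optimal for all values of these parameters. Proposition \ref{prop:first} shows that the gain cannot be had by a better analysis of the score of JXZZ. Table \ref{tab} gives some cases.

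\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& Margin & Regret bound & Smoothness needed & Quantile rate at the threshold\\
\midrule
JXZZ & not used & $n^{-1/2}$ & $s>d/2$ & $n^{-1/4}$\\
Theorem \ref{thm:upper} & none & $n^{-1/2}$ & $s>d/4$ & $n^{-1/6}$\\
Theorem \ref{thm:upper} & $\nu=1/2$ & $(\log n/n)^{2/3}$ & $s>d/6$ & $n^{-1/8}$\\
Theorem \ref{thm:upper} & $\nu=1/2$ & $n^{-1/2}$ & $s>d/8$ & $n^{-1/10}$\\
\bottomrule
\end{tabular}
\caption{Bounded $V$, $\beta=1$ and $s_e\ge s$. The last three thresholds cannot be lowered.}\label{tab}
\end{table}

The main tool is a score that estimates and removes the bias caused by the fitted quantile. The correction does not depend on the policy, so the second stage remains a weighted classification problem. Lemma \ref{lem:coupling} shows that the remaining error in comparing two policies shrinks with the distance between them, which is what the fast rates require.

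Our assumptions and those of JXZZ are not nested. They allow unbounded outcomes and any learners that meet their rates. We assume bounded outcomes, smoothness, and regular covariate and outcome densities, and we construct the learners.

\subsection{Related Literature}

Sharp bounds under the MSM are due to Dorn and Guo (2023). Dorn, Guo and Kallus (2025) derive the efficient score. They allow a product condition on the propensity and regression errors, but still require quantile error $o_P(n^{-1/4})$ for efficiency. Hess et al.\ (2026) use a one-step estimator for policy learning with discrete treatments. Like the score of JXZZ, these are first-order constructions.

Under unconfoundedness, $\sqrt{V/n}$ regret bounds are given by Kitagawa and Tetenov (2018) and Athey and Wager (2021). Margin conditions come from classification (Tsybakov, 2004; Massart and N\'ed\'elec, 2006) and were brought to policy learning by, among others, Kitagawa and Tetenov (2018) and Luedtke and Chambaz (2020). For a different sensitivity model, Park, Lu and Yang (2026) obtain $o_P(n^{-1/2})$ regret under separation and nuisance rate conditions.

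Higher-order bias correction goes back to work on integral functionals, where the threshold $d/4$ also appears (Birg\'e and Massart, 1995). For causal parameters, see Robins et al.\ (2008), Liu et al.\ (2017) and Zhang, Liu and Zhang (2026). We take from Newey and Robins (2018) and McClean et al.\ (2024) the idea of multiplying undersmoothed fits from independent samples. The exponent $\zeta_1$ is familiar from that literature. The exponents $\zeta_2$ and $\zeta_3$ arise here from the quantile, and hence from the allowance for confounding. Our recursion is a stochastic form of the cascadic multigrid method (Bornemann and Deuflhard, 1996). Our pilot estimator combines ideas of Lepski (1991) and Davies and Kovac (2001).

The lower bounds use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999). That a rough covariate density can slow estimation has recently been shown by Aronow and Lopatto (2026), who also match moments, and by Hou and Li (2026). In our bound for $\zeta_2$ the covariates are uniform, and the outcome density at the quantile plays the role of the rough design.

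\section{Problem Statement and Preliminaries}

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$. Here $X\in\mathcal X=[0,1]^d$ has density $p$, the treatment is $A\in\{0,1\}$, and $Y=Y(A)$ is the realized potential outcome. Write $e_a(x)=\PP(A=a\mid X=x)$ and $e=e_1$. Let $F(\cdot\mid x,a)$ and $m(x,a)$ be the conditional distribution function and mean of $Y$.

\subsection{The Marginal Sensitivity Model}

Fix $\Lambda>1$. Let $\mathcal Q(\Lambda)$ consist of the laws $Q$ of $(X,A,Y(0),Y(1),U)$ that reproduce $P$, make $(Y(0),Y(1))$ independent of $A$ given $(X,U)$, and satisfy
\[
\Lambda^{-1}\le \frac{Q(A=1\mid X,U)/Q(A=0\mid X,U)}{e_1(X)/e_0(X)}\le\Lambda .
\]
The MSM asserts that the true law lies in this set. It places no restriction on $P$.

\subsection{Policy Learning under the MSM}

A policy is a measurable map $\pi:\mathcal X\to[0,1]$, and $\Pi$ is the class of permitted policies. Following JXZZ, we consider worst-case welfare and worst-case improvement:
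\[
W(\pi)=\inf_{Q\in\mathcal Q(\Lambda)}\E_Q[\pi(X)Y(1)+(1-\pi(X))Y(0)],\qquad
\Delta(\pi)=\inf_{Q\in\mathcal Q(\Lambda)}\E_Q[\pi(X)(Y(1)-Y(0))].
\]
The regrets are $\Reg_W(\pi)=\sup_\Pi W-W(\pi)$ and $\Reg_\Delta(\pi)=\sup_\Pi\Delta-\Delta(\pi)$. A statement without a subscript applies to either criterion. We write $\|g\|_1=\E|g(X)|$, $\|\cdot\|$ for the supremum norm, and $\PP_n$ for the sample average.

\section{Identification and Scores}

\subsection{Identification of Robust Criteria}

Let $\alpha^-=1/(1+\Lambda)$, $\alpha^+=\Lambda/(1+\Lambda)$ and $c_\Lambda=\Lambda-\Lambda^{-1}$. Let $q^\pm(x,a)$ be the $\alpha^\pm$-quantile of $F(\cdot\mid x,a)$, and let $\ell^\pm(u)=u(\alpha^\pm-\one\{u\le0\})$ be the check loss.

\begin{assumption}\label{as:reg}
There are $M\ge2$ and $\beta\in(0,1]$ such that, for all $x$ and $a$:
\begin{enumerate}[label=(\arabic*),nosep]
\item $|Y|\le M$, $M^{-1}\le p(x)\le M$ and $e_a(x)\ge M^{-1}$.
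\item $F(\cdot\mid x,a)$ has a density $f(\cdot\mid x,a)\le M$. On each of the two intervals $\{y:|y-q^\pm(x,a)|\le M^{-1}\}$, it is at least $M^{-1}$ and satisfies $|f(y\mid x,a)-f(y'\mid x,a)|\le M|y-y'|^\beta$.
\end{enumerate}
\end{assumption}

Neither $p$ nor $f$ has to be continuous in $x$. Define the adversarial regressions and the outcome bounds by
\[
\rho^\pm(x,a)=\E\big[Y\Lambda^{\pm\sgn(Y-q^\pm(x,a))}\mid X=x,A=a\big],\qquad
\mu^\pm=e_a\,m+(1-e_a)\rho^\pm .
\]

\begin{proposition}[JXZZ, Theorems 3.1 and 3.2]\label{prop:id}
Under Assumption \ref{as:reg},
\[
W(\pi)=\E[\mu^-(X,0)]+\E[\pi(X)\tau_W(X)],\qquad \Delta(\pi)=\E[\pi(X)\tau_\Delta(X)],
\]
where $\tau_W=\mu^-(\cdot,1)-\mu^-(\cdot,0)$ and $\tau_\Delta=\mu^-(\cdot,1)-\mu^+(\cdot,0)$.
\end{proposition}

The weights $\Lambda^{\pm\sgn(Y-q^\pm)}$ have conditional mean one, and $q+\Lambda^{\pm\sgn(y-q)}(y-q)=y\pm c_\Lambda\ell^\pm(y-q)$ for all $y,q$. Hence
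\begin{equation}\label{eq:rho}
\rho^\pm(x,a)=\E\big[Y\pm c_\Lambda\ell^\pm(Y-q^\pm(x,a))\mid X=x,A=a\big].
\end{equation}

\subsection{Doubly Robust Scores and Their Bias}\label{sec:bias}

Fix an arm $a$ and a sign, and drop them from $q,\rho,\mu,\alpha,\ell$. Put $I=\one\{A=a\}$ and $\omega=(1-e_a)/e_a$. After rearrangement, the score of Dorn, Guo and Kallus (2025) and JXZZ is
\[
\phi(Z)=IY+(1-I)\rho(X)+\omega(X)I\{Y\pm c_\Lambda\ell(Y-q(X))-\rho(X)\},
\]
and $\E[\phi\mid X]=\mu(X)$. We use estimated scores of the form
\begin{equation}\label{eq:score}
\wh\phi(Z)=IY+(1-I)\wh\rho(X)+\wh\omega(X)\Big[I\{Y\pm c_\Lambda\ell(Y-\wh q(X))-\wh\rho(X)\}\mp c_\Lambda\wh H(Z)\Big].
\end{equation}
The estimated score of JXZZ is the case $\wh H=0$.

\begin{proposition}\label{prop:bias}
For fixed bounded $\wh\omega,\wh\rho,\wh q,\wh H$, the conditional bias $B(x)=\E[\wh\phi\mid X=x]-\mu(x)$ equals
\begin{equation}\label{eq:B}
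B=e_a(\wh\omega-\omega)(\rho-\wh\rho)\pm c_\Lambda\wh\omega\,\{H-\E[\wh H\mid X=\cdot\,]\},
\end{equation}
where $H(x)=e_a(x)\int_{q(x)}^{\wh q(x)}\{F(y\mid x,a)-\alpha\}\,dy\ge0$.
\end{proposition}

The function $H$ is of order $(\wh q-q)^2$ and has one sign, so it does not average out over $x$. To see how it can be estimated, let $r_0=e_a\{\alpha-F(\wh q\mid\cdot,a)\}$ and $\lambda=e_af(\wh q\mid\cdot,a)$. Then $H\approx r_0^2/(2\lambda)$. Suppose that increments $D_1,\dots,D_J$ drive the residual $r_j\approx r_{j-1}-\lambda D_j$ close to zero. Telescoping the squares $r_j^2$ gives
\begin{equation}\label{eq:trap}
H\approx\tfrac12\sum_{j=1}^J D_j(r_{j-1}+r_j).
\end{equation}
This is a trapezoid rule. Its terms are products that can be estimated from two independent samples, and it involves no division by the density.

\section{Algorithm and Performance Guarantees}

\subsection{Algorithm}

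At level $l\ge0$, partition $\mathcal X$ into dyadic cubes, called cells, of side $h_l=2^{-l}$. Put $N_l=nh_l^d$. Let $L$ be the largest level with $N_L\ge\exp(\sqrt{\log n})$, and write $N=N_L$. Let $S_l$ be the space of functions that are polynomials of degree at most $\lfloor d/2\rfloor$ on each cell. Let $\cP_l$ be the orthogonal projection onto $S_l$ for Lebesgue measure, with kernel $\mathcal K_l$. For a function $R(z)$ and a subsample $\mathcal I$, define
\[
\wh\cP_lR(x)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathcal K_l(x,X_i)R(Z_i).
\]
This is an unbiased estimator of $\cP_l(p\,\E[R\mid X=\cdot\,])$.

\paragraph{Pilot quantile.}
Let $\psi_g(Z)=I(\alpha-\one\{Y\le g(X)\})$. Let $\mathcal G_l$ be the finite set of $g\in S_l$ with $\|g\|\le\log n$ whose monomial coefficients, after each cell is rescaled to the unit cube, lie in $n^{-1}\mathbb Z$. Let $\wh l\le L$ be the smallest level at which some $\wh q\in\mathcal G_{\wh l}$ satisfies
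\begin{equation}\label{eq:pilot}
\|\wh\cP_l\psi_{\wh q}\|\le N_l^{-1/2}\log n\qquad\text{for all }\wh l\le l\le L.
\end{equation}
Take the first such $\wh q$ in a fixed order. If there is none, set $\wh l=L$ and $\wh q=0$. The search can be done one cell at a time.

\paragraph{Multilevel recursion.}
The inputs are a starting level $l_0$, a residual $R_0(z)$, and weights $K_j(z)$. The recursion takes $T=\lceil\log^2n\rceil$ steps at each level from $l_0$ to $L$. Thus step $j$ has level $l_j=l_0+\lfloor(j-1)/T\rfloor$, for $1\le j\le J=(L-l_0+1)T$. Split the data given to the recursion into $J$ blocks of equal size, up to rounding. With $\gamma=1/\log n$, and using block $j$ at step $j$, set
\begin{equation}\label{eq:rec}
D_j=\gamma\,\wh\cP_{l_j}R_{j-1},\qquad R_j(z)=R_{j-1}(z)-K_j(z)D_j(x).
\end{equation}

\begin{algorithm}[ht]
\caption{Max-min policy learning with multilevel scores}\label{alg}
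\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Split the sample into two halves. For each arm and sign, carry out steps 2--5 on one half, evaluate \eqref{eq:score} on the other, and then swap the halves. Divide the training half into five equal parts, one for the pilot and one for each of four recursions.
\item Compute $(\wh l,\wh q)$ from \eqref{eq:pilot}.
\item Run \eqref{eq:rec} with $l_0=0$, $R_0=1-I$ and $K_j=I$. Set $\wh\omega=\sum_jD_j$.
\item Run \eqref{eq:rec} with $l_0=0$, $R_0=I\{Y\pm c_\Lambda\ell(Y-\wh q(X))\}$ and $K_j=I$. Set $\wh\rho=\sum_jD_j$.
\item Run \eqref{eq:rec} twice with $l_0=\wh l$, $R_0=\psi_{\wh q}$ and
\[
K_j=\frac{I\,\one\{|Y-\wh q(X)|\le w_j\}}{2w_j},\qquad w_j=N^{1/4}N_{l_j}^{-1/2}.
\]
With $R_j$ from the first run and $D_j'$ from the second, set
$\wh H(Z)=\frac12\sum_jD_j'(X)\{R_{j-1}(Z)+R_j(Z)\}$.
\item Restoring arms and signs, form $\wh\Gamma_W=\wh\phi_1^--\wh\phi_0^-$ or $\wh\Gamma_\Delta=\wh\phi_1^--\wh\phi_0^+$. Return a policy $\wh\pi\in\Pi$ that maximizes $\PP_n[\pi\wh\Gamma]$ to within $1/n$.
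\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} assembles these parts. Each increment in step 5 keeps its own window $w_j$. Coarse cells hold many observations and can use a narrow window. Fine cells need a wide one, but they have little signal left to fit. We write $\Gamma$ for the oracle version of $\wh\Gamma$, built from $\phi$, so that $\E[\Gamma\mid X]=\tau(X)$.

\subsection{Assumptions about the Policy Class}

\begin{assumption}\label{as:vc}
The class $\Pi$, which may depend on $n$, is pointwise measurable. Its subgraphs have VC dimension at most $V$, where $1\le V\le n$.
\end{assumption}

The next condition is needed only for the fast rates.

\begin{assumption}[Margin]\label{as:margin}
For some $\nu\in[0,1]$ and some optimal $\pi^*\in\Pi$, we have $\|\pi-\pi^*\|_1\le M\,\Reg(\pi)^\nu$ for all $\pi\in\Pi$.
\end{assumption}

For $\nu=0$ the inequality is vacuous. If $\one\{\tau>0\}\in\Pi$ and $\PP(|\tau(X)|\le t)\le Ct^b$ for all $t>0$, it holds with $\nu=b/(1+b)$ and a suitable constant (Tsybakov, 2004). A bounded density for $\tau(X)$ then gives $\nu=1/2$. The assumption itself does not require $\Pi$ to contain the first-best policy.

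\subsection{Nuisance Functions and Localized Coupling}

Let $\mathcal H^s(M)$ be the set of functions on $\mathcal X$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, with those of the top order H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

\begin{assumption}\label{as:smooth}
For some $s,s_e>0$, we have $e\in\mathcal H^{s_e}(M)$ and $q^\pm(\cdot,a),\rho^\pm(\cdot,a)\in\mathcal H^s(M)$ for $a=0,1$.
\end{assumption}

Unless stated otherwise, constants $c,C$, terms $o(1)$, and the meaning of ``large $n$'' depend only on $(d,s,s_e,\beta,\nu,M,\Lambda)$. In particular they are uniform in $P$, $\Pi$ and $V$.

\begin{lemma}\label{lem:coupling}
Under Assumptions \ref{as:reg}, \ref{as:vc} and \ref{as:smooth}, the following holds for large $n$ with probability at least $1-1/n$. For each arm and sign, and for all $\pi,\pi'\in\Pi\cup\{0,1\}$,
\[
\big|\PP_n[(\pi-\pi')(\wh\phi-\phi)]\big|\le n^{-\zeta+o(1)}\|\pi-\pi'\|_1
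+o(1)\bigg(\sqrt{\frac{V\|\pi-\pi'\|_1}{n}}+\frac Vn\bigg).
\]
\end{lemma}

\begin{remark}
If $\zeta>1/2$ and $V$ is bounded, the resulting estimates of $W(\pi)$ and $\Delta(\pi)$ differ from their oracle versions by $o_P(n^{-1/2})$, uniformly in $\pi$. They therefore have the efficient influence functions given by JXZZ.
\end{remark}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:reg}, \ref{as:vc} and \ref{as:smooth} hold, and let $\wh\pi$ be returned by Algorithm \ref{alg} for either criterion.
\begin{enumerate}[label=(\arabic*)]
\item With $\sigma^2=\E\Gamma^2$ and a universal constant $K_0$,
\[
\E[\Reg(\wh\pi)]\le(K_0\sigma+o(1))\sqrt{V/n}+n^{-\zeta+o(1)}.
\]
\item If Assumption \ref{as:margin} also holds, then
\[
\E[\Reg(\wh\pi)]\le C\Big(\frac{V\log n}{n}\Big)^{1/(2-\nu)}+n^{-\zeta/(1-\nu)+o(1)},
\]
where the last term is absent if $\nu=1$.
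\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

Define the minimax regret
\[
\mathfrak R_n(V,\nu)=\sup_\Pi\,\inf_{\wh\pi}\,\sup_P\,\E[\Reg(\wh\pi)].
\]
Here $\Pi$ satisfies Assumption \ref{as:vc}, and $P$ satisfies Assumptions \ref{as:reg}, \ref{as:margin} and \ref{as:smooth}. The infimum is over all rules with values in $\Pi$. They may be randomized and may use $(s,s_e,\beta,\nu,M)$.

\begin{theorem}\label{thm:lower}
There is $M_0=M_0(d,s,s_e,\beta,\Lambda)$ such that the following hold for $M\ge M_0$ and either criterion.
\begin{enumerate}[label=(\arabic*)]
\item $\mathfrak R_n(V,\nu)\ge\frac1{16}(V/n)^{1/(2-\nu)}$ for all integers $1\le V\le n$ and all $\nu\in[0,1]$.
\item If $\nu<1$ and $\varepsilon>0$, then $\mathfrak R_n(1,\nu)\ge n^{-\zeta/(1-\nu)-\varepsilon}$ for all sufficiently large $n$. If moreover $s_e\ge s$ and $\zeta<(1-\nu)/(2-\nu)$, this remains true when it is known that $p\equiv1$ and $e\equiv1/2$.
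\end{enumerate}
\end{theorem}

Together, the two theorems give
\[
\mathfrak R_n(V,\nu)=n^{o(1)}\big\{(V/n)^{1/(2-\nu)}+n^{-\zeta/(1-\nu)}\big\}.
\]

\begin{remark}
Take $V$ bounded and $s_e\ge s$. Estimating the nuisances leaves the exponent $1/(2-\nu)$ intact exactly when
\[
\frac sd\ \ge\ \max\Big\{\frac{1-\nu}{4-2\nu},\ \frac{1-\nu}{2+(2-\nu)\beta}\Big\}.
\]
Below this threshold, knowing the propensity score does not help. This differs from the case $\Lambda=1$, where a known propensity score gives that exponent with no smoothness at all (Kitagawa and Tetenov, 2018).
\end{remark}

The last result shows that the score has to be changed.

\begin{proposition}\label{prop:first}
Let $s<d/2$ and $M\ge M_0$, and let $\Pi=\{0,1\}$ consist of the two constant policies. Consider the max-min improvement rule of JXZZ, which uses \eqref{eq:score} with $\wh H=0$ and cross-fitting over a fixed number of equal folds. Give it the true propensity score and any uniformly bounded estimators of $q^\pm$ and $\rho^\pm$. Then there is $c>0$ such that, for all sufficiently large $n$,
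\[
\sup_P\E[\Reg_\Delta(\wh\pi)]\ge c\,n^{-2s/(2s+d)},
\]
where the supremum is over $P$ satisfying Assumptions \ref{as:reg} and \ref{as:smooth} with $e\equiv1/2$.
\end{proposition}

On the same distributions Algorithm \ref{alg} attains the exponent $\min\{1/2,\zeta_2,\zeta_3\}$, which is strictly larger than $2s/(2s+d)$.

\section{Concluding Remarks}

We have found the minimax regret exponent for confounding-robust policy learning over H\"older classes, jointly in the smoothness, the margin and the size of the policy class. One procedure attains it throughout.

Several questions remain. We do not identify the factor $n^{o(1)}$, so at the thresholds only the exponent is settled. Our lower bound uses a margin condition relative to $\Pi$, and faster rates may be possible when $\Pi$ is known to contain the first-best policy. Finally, the tuning sequences were chosen to make the procedure adaptive and the proofs short. The guarantees are asymptotic, and we have not studied performance at moderate sample sizes.

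\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\item Bornemann, F. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. \emph{Numer. Math.} 75.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{JASA} 118.
\item Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{JASA} 120.
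\item Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Inform. Comput.} 100.
\item Hess, K., Frauen, D., Melnychuk, V. and Feuerriegel, S. (2026). Efficient and sharp off-policy learning under unobserved confounding. \emph{ICLR}. arXiv:2502.13022.
\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Jin, Z., Xu, G., Zheng, X. and Zhou, Y. (2025). Policy learning under unobserved confounding: a robust and efficient approach. arXiv:2507.20550.
\item Kallus, N. and Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. \emph{Management Sci.} 67.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\item Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
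\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\item Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Ann. Statist.} 34.
\item McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Park, S., Lu, W. and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.
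\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{JASA} 101.
\item Tsybakov, A. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{list}}

\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition \ref{prop:bias}}

The derivative of $t\mapsto\E[\ell(Y-t)\mid X=x,A=a]$ is $F(t\mid x,a)-\alpha$. With \eqref{eq:rho}, this gives
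\begin{equation}\label{eq:pseudo}
\E[I\{Y\pm c_\Lambda\ell(Y-\wh q(X))\}\mid X=\cdot\,]=e_a\rho\pm c_\Lambda H.
\end{equation}
Insert this in \eqref{eq:score}, subtract $\mu=e_am+(1-e_a)\rho$, and use $1-e_a=e_a\omega$. \qed

\subsection{Conventions and Standard Inequalities}

In proving Lemma \ref{lem:coupling} we may assume $s_e\le s\le d/2$. Indeed, H\"older balls are nested after enlarging $M$, and replacing $s_e$ by $\min\{s,s_e\}$ does not change $\zeta$. If $s>d/2$, replace it by $d/2$. The new exponent still exceeds $1/2$, so the first term in the lemma is absorbed by the second.

Throughout, $n$ is large and suprema over $z$ are restricted to $|y|\le M$. We write $u\preceq v$ for $u\le(\log n)^Cv$. Note that $J\preceq1$, that $N=n^{o(1)}$, and that $N$ exceeds every fixed power of $\log n$. We call an event \emph{likely} if its probability, given whatever has been conditioned on, is at least $1-n^{-2}$. The proof intersects at most $(\log n)^C$ likely events.

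On a cell, the supremum and the root mean square of a polynomial of bounded degree are equivalent up to a constant. The kernel $\mathcal K_l(x,x')$ is bounded by $Ch_l^{-d}$ and vanishes unless $x$ and $x'$ share a cell. Hence $\|\cP_lg\|\le C\|g\|$. By Taylor's theorem, $\|g-\cP_lg\|\le Ch_l^t$ for $g\in\mathcal H^t(C)$ and $t\le d/2$.

Let $R$ be fixed and bounded, and suppose $|\mathcal I|h_l^d\ge\log n$. Bernstein's inequality, applied to the finitely many coefficients on a given cell, shows that on that cell
\begin{equation}\label{eq:bern}
\big|\wh\cP_lR-\cP_l(p\,\E[R\mid X=\cdot\,])\big|\le C\|R\|\sqrt{\frac{\log n}{|\mathcal I|h_l^d}}
\end{equation}
except with probability $n^{-C'}$. The constant $C'$ can be made as large as needed by increasing $C$.

By Theorem 2.6.7 of van der Vaart and Wellner (1996), the $\varepsilon$-covering numbers of $\Pi\cup\{0,1\}$ in $L^1(Q)$ and $L^2(Q)$ are at most $(C/\varepsilon)^{CV}$, for every probability measure $Q$ and $\varepsilon\le1$.

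\begin{lemma}\label{lem:dev}
Let $G(z)$ be fixed and bounded, and put $u=V\log n/n$. It is likely that, for all $\pi,\pi'\in\Pi\cup\{0,1\}$,
\[
|(\PP_n-P)[(\pi-\pi')G]|\le C\|G\|\big(\sqrt{u\|\pi-\pi'\|_1}+u\big).
\]
The same holds for the average over half of the sample.
\end{lemma}

\begin{proof}
We use the relative deviation inequality of Haussler (1992). For a pointwise measurable class $\mathcal F$ of $[0,1]$-valued functions with uniform $L^1$ covering numbers $\mathcal N(\cdot)$, and for $t>0$ and $0<b<1$, it states that
\[
\PP\big(\exists g\in\mathcal F:\ |\PP_ng-Pg|>b(t+\PP_ng+Pg)\big)\le4\mathcal N(bt/8)\,e^{-nb^2t/16}.
\]
Assume $\|G\|=1$, and let $\mathcal F$ consist of the positive and negative parts of the functions $(\pi-\pi')G$. Take $t=C_1u/b^2$ with $C_1$ large, and apply a union bound over dyadic $b\in[1/n,1/2]$. It is then likely that $|\PP_ng-Pg|\le2C_1u/b+4bPg$ for all such $b$ and all $g\in\mathcal F$. Now use $Pg\le\|\pi-\pi'\|_1$ and optimize over $b$.
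\end{proof}

\subsection{The Pilot}

Put $\delta=n^{-s/(2s+d)}$ and $r_g=\E[\psi_g\mid X=\cdot\,]=e_a\{\alpha-F(g\mid\cdot,a)\}$.

\begin{lemma}\label{lem:pilot}
It is likely that $h_{\wh l}^s\ge c\delta$, that $\|\wh q-q\|\le C\delta\log^2n$, and that
\begin{equation}\label{eq:pilotres}
\|\cP_l(p\,r_{\wh q})\|\le2N_l^{-1/2}\log n\qquad(\wh l\le l\le L).
\end{equation}
\end{lemma}

\begin{proof}
The members of $\bigcup_{l'\le l}\mathcal G_{l'}$ have at most $n^C$ different restrictions to a cell of level $l$. By \eqref{eq:bern} and a union bound, it is likely that
\[
\|\wh\cP_l\psi_g-\cP_l(p\,r_g)\|\le C\sqrt{\log n/N_l}\qquad\text{for all }l'\le l\le L,\ g\in\mathcal G_{l'}.
\]
Choose $l^*\le L$ with $h_{l^*}^s\asymp N_{l^*}^{-1/2}\asymp\delta$, and $g^*\in\mathcal G_{l^*}$ with $\|g^*-q\|\le C\delta$. Then $\|r_{g^*}\|\le C\delta$, so $g^*$ passes the test \eqref{eq:pilot} at every level $l\ge l^*$. Hence $\wh l\le l^*$, which gives the first claim and \eqref{eq:pilotres}.

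By Assumption \ref{as:reg} and $\|\wh q\|\le\log n$, we can write $r_{\wh q}=\tilde\lambda\,(q-\wh q)$ with $c/\log n\le\tilde\lambda\le M$. So $v=g^*-\wh q\in S_{l^*}$ satisfies $\|\cP_{l^*}(p\tilde\lambda v)\|\le C\delta\log n$. Averaging over any cell of level $l^*$ gives
\[
\frac c{\log n}\operatorname{avg}(v^2)\le\operatorname{avg}\big(v\,\cP_{l^*}(p\tilde\lambda v)\big)\le C\delta\log n\,\{\operatorname{avg}(v^2)\}^{1/2}.
\]
Thus $\|v\|\le C\delta\log^2n$.
\end{proof}

\subsection{Stability of the Recursion}

In \eqref{eq:rec}, let $r_j=\E[R_j\mid X=\cdot\,]$ and $\lambda_j=\E[K_j\mid X=\cdot\,]$, with the training data held fixed. Then
\begin{equation}\label{eq:lin}
D_j=\gamma\cP_{l_j}(p\,r_{j-1})+\xi_j,\qquad r_j=r_{j-1}-\lambda_jD_j,
\end{equation}
where $\xi_j=\gamma\{\wh\cP_{l_j}R_{j-1}-\cP_{l_j}(p\,r_{j-1})\}\in S_{l_j}$ is the sampling noise. The next lemma is deterministic.

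\begin{lemma}\label{lem:stab}
Consider \eqref{eq:lin} with arbitrary $\xi_j\in S_{l_j}$. Suppose that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|\lambda_j-\lambda\|\le\eta_j\le N^{-c}$ for a function $\lambda$ with $c\le\lambda\le C$;
\item $r_0=\lambda\theta+\epsilon$, where $\|\theta\|\le a_1$ and $\|\theta-\cP_{l_j}\theta\|\le a_j$;
\item $a_j$ depends only on $l_j$, and $a_j\le Ca_{j+1}$.
\end{enumerate}
Then, for $1\le j\le J$,
\[
\|D_j\|+\|r_{j-1}\|+\|r_j\|\preceq a_j+\|\epsilon\|+\max_{k\le j}(\eta_ka_k+\|\xi_k\|).
\]
\end{lemma}

\begin{proof}
Define $\mathcal A_jv=v-\gamma\cP_{l_j}(p\lambda v)$ on $S_{l_j}$. It acts on each cell separately, as a self-adjoint operator in $L^2$ with spectrum in $[0,1-c\gamma]$. So its $t$-th power has supremum operator norm at most $C(1-c\gamma)^t$, which is at most $Cn^{-c}$ for $t=T$. The product $\mathcal A_j\cdots\mathcal A_{k+1}$ contains all $T$ steps of each level strictly between $l_k$ and $l_j$. Since the spaces are nested, its norm on $S_{l_k}$ is at most $C^2(Cn^{-c})^{(l_j-l_k-1)_+}$. For large $n$ this is bounded by a constant, and by (iii) its product with $a_k$ is at most $Ca_j$.

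Put $\theta_0=0$, $\theta_j=\cP_{l_j}\theta$ for $j\ge1$, and
\[
v_j=\theta_j-\sum_{k\le j}D_k,\qquad \epsilon_j=\epsilon+\sum_{k\le j}(\lambda-\lambda_k)D_k .
\]
Then $v_0=0$ and $r_j=\lambda v_j+\lambda(\theta-\theta_j)+\epsilon_j$. Substituting in \eqref{eq:lin} gives
\[
v_j=\mathcal A_jv_{j-1}+\big\{\theta_j-\theta_{j-1}-\gamma\cP_{l_j}[p\lambda(\theta-\theta_{j-1})+p\epsilon_{j-1}]-\xi_j\big\}.
\]
Let $E_j=\|\epsilon\|+\max_{k\le j}\|\xi_k\|+\sum_{k\le j}\eta_k\|D_k\|$, which is nondecreasing in $j$. The term in braces lies in $S_{l_j}$ and has norm at most $C(a_j+E_j)$. Unrolling the recursion gives $\|v_j\|\le CJ(a_j+E_j)$. The same bound follows for $r_j$, $r_{j-1}$ and $D_j$. Inserting it in the definition of $E_j$ yields
\[
E_j\le\|\epsilon\|+\max_{k\le j}\|\xi_k\|+CJ^2\max_{k\le j}\eta_ka_k+CJ^2N^{-c}E_j .
\]
Since $CJ^2N^{-c}\le1/2$, the last term can be absorbed on the left.
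\end{proof}

A bar will denote the solution of \eqref{eq:lin} with all $\xi_j=0$. Under (i), the lemma has two further consequences.

\emph{(a) Propagation of noise.} By linearity, each of $D_j-\bar D_j$ and $r_j-\bar r_j$ has the form $\sum_{k\le j}\mathcal T_{jk}\xi_k$, where $\mathcal T_{jk}$ is a linear map on $S_{l_k}$ that does not depend on the noise. The lemma with $\theta=\epsilon=0$ and $a_j=0$ gives $\|\mathcal T_{jk}\xi\|\preceq\|\xi\|$. If $\xi$ is supported in one cell of level $l_k$, so is $\mathcal T_{jk}\xi$, because later steps only multiply by functions and project at levels at least $l_k$.

\emph{(b) Size of the increments.} The functions $\bar D_1,\dots,\bar D_j$ depend on $r_0$ only through $\cP_{l_j}(pr_0)$. Replace $r_0$ by $\cP_{l_j}(pr_0)/p$ and apply the lemma with $\theta=0$ and $a_j=0$. This gives $\|\bar D_j\|\preceq\|\cP_{l_j}(pr_0)\|$.

\subsection{Proof of Lemma \ref{lem:coupling}}

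Fix an arm, a sign and a training half. Condition on the pilot sample and assume the conclusions of Lemma \ref{lem:pilot}. The four recursions are then independent, and $\|H\|\preceq\delta^2$.

\medskip\noindent\textbf{Step 1. The noiseless recursions for $\omega$ and $\rho$.}
In both, $\lambda_j=\lambda=e_a$ and $\eta_j=0$. For $\omega$, apply Lemma \ref{lem:stab} with $\theta=\omega$, $\epsilon=0$ and $a_j=Ch_{l_j}^{s_e}$. Since $\bar r_J=e_a(\omega-\bar\omega)$, we get $\|\bar\omega-\omega\|\preceq h_L^{s_e}$. For $\rho$, by \eqref{eq:pseudo} we may take $\theta=\rho$, $\epsilon=\pm c_\Lambda H$ and $a_j=Ch_{l_j}^s$. Since $\bar r_J=e_a(\rho-\bar\rho)+\epsilon$, we get $\|\bar\rho-\rho\|\preceq h_L^s+\delta^2$. Now $h_L=n^{-1/d+o(1)}$, and $\delta^2\le n^{-s/d}$ because $s\le d/2$. Therefore
\begin{equation}\label{eq:s1}
\|\bar\omega-\omega\|\le n^{-s_e/d+o(1)},\qquad\|\bar\rho-\rho\|\le n^{-s/d+o(1)}.
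\end{equation}

\noindent\textbf{Step 2. The noiseless quantile recursion.}
The two runs in step 5 of Algorithm \ref{alg} have the same noiseless solution. Take $\lambda=e_af(\wh q\mid\cdot,a)$ and $\theta=q-\wh q$. Both $\|\theta\|$ and $\max_jw_j=N^{-1/4}$ tend to zero. So Assumption \ref{as:reg} gives condition (i) with $\eta_j=Mw_j^\beta$, and also
\[
\|r_0-\lambda\theta\|\preceq\delta^{1+\beta},\qquad\|H-\lambda\theta^2/2\|\preceq\delta^{2+\beta}.
\]
It follows that
\begin{equation}\label{eq:Hquad}
\|H-r_0^2/(2\lambda)\|\preceq\delta^{2+\beta}.
\end{equation}
As $\wh q\in S_{l_j}$, we have $\theta-\cP_{l_j}\theta=q-\cP_{l_j}q$. With Lemma \ref{lem:pilot}, this shows that (ii) and (iii) hold for $a_j=\min\{\delta,h_{l_j}^s\}\log^3n$.

Put $b=\delta^{2+\beta}+n^{-2s/d}=n^{-\zeta_3}+n^{-\zeta_2}$. We claim that
\begin{equation}\label{eq:balance}
\max_j\eta_ja_j^2\le n^{o(1)}b.
\end{equation}
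It suffices to bound $(nh^d)^{-\beta/2}\min\{\delta,h^s\}^2$ by $b$ for $n^{-1/d}\le h\le1$. For $h\ge n^{-1/(2s+d)}$ it is at most $\delta^{2+\beta}$. On the remaining interval it is monotone in $h$, with endpoint values $n^{-2s/d}$ and $\delta^{2+\beta}$. This proves the claim.

By Lemma \ref{lem:stab} and \eqref{eq:balance}, each of $\|\bar D_j\|^2$, $\|\bar r_{j-1}\|^2$ and $\|\bar r_j\|^2$ is at most $n^{o(1)}(a_j^2+b)$. In particular $\|\bar r_J\|^2\le n^{o(1)}b$. Let $\bar H=\frac12\sum_j\bar D_j(\bar r_{j-1}+\bar r_j)$. Summing the identities $\bar r_{j-1}^2-\bar r_j^2=\lambda_j\bar D_j(\bar r_{j-1}+\bar r_j)$ gives the exact form of \eqref{eq:trap}:
\[
\frac{r_0^2}{2\lambda}-\bar H=\frac{\bar r_J^2}{2\lambda}+\sum_j\frac{\lambda_j-\lambda}{2\lambda}\bar D_j(\bar r_{j-1}+\bar r_j).
\]
By \eqref{eq:balance}, the right side has norm at most $n^{o(1)}b$. With \eqref{eq:Hquad} we obtain $\|H-\bar H\|\le n^{o(1)}b$. Together with \eqref{eq:s1}, this bounds the noiseless version of \eqref{eq:B}:
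\begin{equation}\label{eq:Bbar}
\bar B=e_a(\bar\omega-\omega)(\rho-\bar\rho)\pm c_\Lambda\bar\omega(H-\bar H)
\quad\text{satisfies}\quad\|\bar B\|\le n^{-\zeta+o(1)}.
\end{equation}

\noindent\textbf{Step 3. Uniform bounds on the noise.}
Every block has at least $n/\log^4n$ observations. Given the earlier blocks, $R_{j-1}$ is a fixed bounded function. So by \eqref{eq:bern} it is likely that $\|\xi_j\|\preceq\|R_{j-1}\|N_{l_j}^{-1/2}$. Assume this for all steps of all four recursions. For a given recursion, write $R^*=\max_j\|R_j\|$, which is finite. By (a),
\begin{equation}\label{eq:noise}
\|D_j-\bar D_j\|+\|r_j-\bar r_j\|\preceq R^*N_{l_j}^{-1/2}.
\end{equation}

In the recursions for $\omega$ and $\rho$, we have $\|R_0\|\le C$, $\|K_j\|\le1$ and $\|\bar D_j\|\preceq1$. Hence $R^*\preceq1+N^{-1/2}R^*$, and so $R^*\preceq1$.

In the quantile recursions, (b) and \eqref{eq:pilotres} give $\|\bar D_j\|\preceq N_{l_j}^{-1/2}$. Also $\|K_j\|\le N^{-1/4}N_{l_j}^{1/2}$. Hence $\sum_j\|K_jD_j\|\preceq N^{-1/4}(1+R^*)$, and so $R^*\le2$. Moreover $\|\bar r_j\|\preceq\delta$ by Lemma \ref{lem:stab}.

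Any fixed negative power of $n$ is eventually smaller than $N^{-1/2}$. From now on $D_j'$, $\bar D_j$ and $r_j$ refer to the quantile recursions. The bounds above, with \eqref{eq:s1} and \eqref{eq:noise}, give
\begin{equation}\label{eq:small}
\|\wh\omega-\omega\|+\|\wh\rho-\rho\|+\|\wh H\|+\max_j\big(\|D_j'\|+\|\bar D_j\|+\|r_{j-1}\|+\|r_j\|\big)\preceq N^{-1/2}.
\end{equation}
Since $\ell$ is Lipschitz, it follows that $\|\wh\phi-\phi\|\preceq N^{-1/2}$ and $\|B-\bar B\|\preceq N^{-1/2}$.

\medskip\noindent\textbf{Step 4. The noise averages out over $x$.}
Subtracting $\bar B$ from \eqref{eq:B} gives
\begin{align*}
B-\bar B={}&(\wh\omega-\bar\omega)\big[e_a(\rho-\wh\rho)\pm c_\Lambda\{H-\E[\wh H\mid X=\cdot\,]\}\big]-(\wh\rho-\bar\rho)\,e_a(\bar\omega-\omega)\\
&\mp\frac{c_\Lambda\bar\omega}2\sum_j\big[(D_j'-\bar D_j)(r_{j-1}+r_j)+(r_{j-1}-\bar r_{j-1}+r_j-\bar r_j)\bar D_j\big].
\end{align*}
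By (a), this is a sum of at most $(\log n)^C$ terms $U\cdot\mathcal T\xi_k$. In each term, $\xi_k$ is the noise at one step of one recursion, $\mathcal T$ is a map as in (a), and $U$ depends only on the pilot and the \emph{other} recursions. By \eqref{eq:s1} and \eqref{eq:small}, $\|U\|\preceq N^{-1/2}$ on the events of Step 3.

Fix one term. Condition on the other recursions and on the earlier blocks of this one, but not on the events of Step 3. For $g=\pi-\pi'$, the integral $\int pgU\,\mathcal T\xi_k$ is the centered average over block $k$ of $R_{k-1}(Z)G(X)$, where
\[
G(x')=\gamma\int p(x)g(x)U(x)\,[\mathcal T\mathcal K_{l_k}(\cdot,x')](x)\,dx .
\]
By the norm bound and the support property in (a), $|G(x')|\preceq\|U\|\operatorname{avg}|g|$, where the average is over the cell of level $l_k$ containing $x'$. Thus $\|G\|\preceq\|U\|$ and $\E G(X)^2\preceq\|U\|^2\|g\|_1$.

Take a $1/n$-net of $\Pi\cup\{0,1\}$ for $\|\cdot\|_1$ with at most $n^{CV}$ elements. By Bernstein's inequality and a union bound, it is likely that, for all $\pi,\pi'$ in the net,
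\[
\Big|\int pgU\,\mathcal T\xi_k\Big|\preceq\|U\|\,\|R_{k-1}\|\big(\sqrt{V\|g\|_1/n}+V/n\big).
\]
Intersect these events with those of Step 3 and sum over the terms. Moving arbitrary $\pi,\pi'$ to the net changes $\|g\|_1$ by at most $2/n$ and $\int pg(B-\bar B)$ by at most $2\|B-\bar B\|/n$. So, for all $\pi,\pi'$,
\begin{equation}\label{eq:fluct}
\Big|\int pg\,(B-\bar B)\Big|\preceq N^{-1/2}\big(\sqrt{V\|g\|_1/n}+V/n\big).
\end{equation}

\noindent\textbf{Step 5. The evaluation half.}
Let $\PP'$ be the average over the other half of the sample. Then
\[
\PP'[g(\wh\phi-\phi)]=(\PP'-P)[g(\wh\phi-\phi)]+\int pg\,(B-\bar B)+\int pg\,\bar B .
\]
Apply Lemma \ref{lem:dev} given the training half. Since $\|\wh\phi-\phi\|\preceq N^{-1/2}$, the first term obeys the same bound \eqref{eq:fluct} as the second. The third is at most $n^{-\zeta+o(1)}\|g\|_1$ in absolute value by \eqref{eq:Bbar}. Average over the two halves and note that $(\log n)^CN^{-1/2}\to0$. The total failure probability is at most $(\log n)^Cn^{-2}\le1/n$. \qed

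\subsection{Proof of Theorem \ref{thm:upper}}

Regret is bounded by a constant, so events of probability $O(1/n)$ contribute $O(1/n)$ to its mean. By Proposition \ref{prop:id} and the definition of $\wh\pi$, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:basic}
P[(\pi-\wh\pi)\tau]\le|(\PP_n-P)[(\pi-\wh\pi)\Gamma]|+|\PP_n[(\pi-\wh\pi)(\wh\Gamma-\Gamma)]|+1/n .
\end{equation}

For part (1), the class $\{\pi\Gamma:\pi\in\Pi\}$ has envelope $|\Gamma|$, and its uniform entropy integral is at most a universal multiple of $\sqrt V$. By Theorem 2.14.1 of van der Vaart and Wellner (1996), $2\,\E\sup_\Pi|(\PP_n-P)[\pi\Gamma]|\le K_0\sigma\sqrt{V/n}$. Lemma \ref{lem:coupling}, with $\|\pi-\wh\pi\|_1\le1$ and $V\le n$, bounds the second term of \eqref{eq:basic}. Take the supremum over $\pi$ and then expectations.

For part (2), we may assume $u=V\log n/n\le1$. Put $\mathcal R=\Reg(\wh\pi)$ and take $\pi=\pi^*$ in \eqref{eq:basic}. Lemmas \ref{lem:dev} and \ref{lem:coupling} and Assumption \ref{as:margin} show that, with probability at least $1-2/n$,
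\[
\mathcal R\le C\sqrt{u\mathcal R^\nu}+Cu+n^{-\zeta+o(1)}\mathcal R^\nu .
\]
One of the three terms on the right is at least $\mathcal R/3$. If it is the first or the second, then $\mathcal R\le Cu^{1/(2-\nu)}$. If it is the third, then $\mathcal R\le n^{-\zeta/(1-\nu)+o(1)}$ for $\nu<1$, and $\mathcal R=0$ for $\nu=1$ and large $n$. \qed

\section{Proofs of the Lower Bounds}

Write $\alpha=\alpha^-<1/2$, and let $F_0$ be the uniform distribution function on $[-\alpha,1-\alpha]$. Its two relevant quantiles are $q^-=0$ and $q^+=1-2\alpha$. In all the examples below, the treated outcome is supported on this interval, and the control outcome has distribution $F_0$ shifted by a constant $y_0$. The shift lowers $\tau_W$ and $\tau_\Delta$ by exactly $y_0$. The values we use satisfy $|y_0|\le3$, because $|\tau|\le2$ when $y_0=0$.

\subsection{Proof of Theorem \ref{thm:lower}(1)}

This is Assouad's argument. Let $e\equiv1/2$ and $F(\cdot\mid x,1)=F_0$, and choose $y_0$ so that $\tau\equiv1$. Put $v=(V/n)^{\nu/(2-\nu)}$ and $\epsilon=\frac14(V/n)^{(1-\nu)/(2-\nu)}$. Take $V$ pairs of sets, all disjoint and each of volume $v/(2V)$. In each pair, $p=1+\epsilon$ on one set and $p=1-\epsilon$ on the other, with the orientations chosen independently and uniformly. Elsewhere $p=1$.

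Let $\Pi$ consist of the $2^V$ policies that treat exactly one set from each pair and no one else. Its VC dimension is at most $V$. A policy that is wrong on $j$ pairs has $\|\pi-\pi^*\|_1=jv/V$ and regret $\epsilon jv/V$. Hence
\[
\|\pi-\pi^*\|_1\le v^{1-\nu}\epsilon^{-\nu}\Reg(\pi)^\nu\le4\,\Reg(\pi)^\nu,
\]
and all the assumptions hold for large $M$.

Reversing one orientation changes the law of the sample by a Kullback--Leibler divergence of at most $n(v/V)\,4\epsilon^2/(1-\epsilon)\le1/3$. By Pinsker's inequality the total variation distance is below $1/2$. So any rule is wrong on each pair with probability at least $1/4$. Its average regret is at least $\epsilon v/4=\frac1{16}(V/n)^{1/(2-\nu)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(2)}\label{sec:lb2}

If $\zeta\ge(1-\nu)/(2-\nu)$, the claim follows from part (1). Otherwise fix a small $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
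(1+\eta)\zeta<(1-\nu)/(2-\nu),
\end{equation}
and an integer $\kappa>4/\eta$. Constants in Steps 2 and 3 may depend on $\kappa$. The constant $M_0$ will not.

\medskip\noindent\textbf{Step 1. Three families of distributions.}
Let $w=\frac14\min\{\alpha,1-2\alpha\}$. Choose smooth functions $G_0,G_1,G_2$ supported in $(-2w,2w)$ as follows. On $[-w,w]$, $G_0(y)=1$ and $G_1(y)=y$. Each of $G_0$ and $G_1$ integrates to zero over each half-line. The function $G_2$ is supported in $(w,2w)$ and has integral $-1$. Integration by parts shows that adding a multiple of $G_0$ or $G_1$ to a distribution function $F$ changes neither its mean nor $\int_{-\infty}^0y\,dF$. We will use
\begin{equation}\label{eq:tail}
\rho^-=\Lambda^{-1}m+c_\Lambda\int_{-\infty}^{q^-}y\,dF,\qquad
\rho^+=\Lambda^{-1}m+c_\Lambda\int_{q^+}^\infty y\,dF .
\end{equation}
None of the perturbations below changes $q^+$ or the second integral.

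Partition $\mathcal X$ into $k=h^{-d}$ cubes of side $h$, where $1/h$ is a large integer, and put $\epsilon=h^s$. On every cube, let $\varphi$ be the rescaled copy of one fixed nonzero smooth function with values in $[0,1]$, compactly supported in the interior of the left half of the cube. Each cube carries its own parameter $t\in[0,1]$. In the formulas below, ``const'' depends on neither $x$ nor $t$.

\smallskip\emph{Family 1.} Let $p=1+t/2$ on the left half of the cube and $p=1-t/2$ on the right half. With $\epsilon'=h^{s_e}$, set
\[
e=\frac12+\frac{\epsilon'\varphi}p,\qquad F(\cdot\mid x,1)=F_0+\frac{\epsilon\varphi}{pe}G_2 .
\]
The quantiles are constant. Also $m(x,1)=\text{const}+\epsilon\varphi/(pe)$ and $\rho^\pm(x,1)=\text{const}+\Lambda^{-1}\epsilon\varphi/(pe)$. Since $pe$ and $p(1-e)=pe-2\epsilon'\varphi$ are affine in $t$,
\[
p\tau=(\text{an affine function of }t)-\frac{2\Lambda^{-1}\epsilon\epsilon'\varphi^2}{1/2+t/4+\epsilon'\varphi}.
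\]

\emph{Family 2.} Let $p\equiv1$, $e\equiv1/2$, $c_1=1/(4\|G_1'\|)$, and
\[
F(\cdot\mid x,1)=F_0+c_1tG_1-\epsilon\varphi G_0 .
\]
The density equals $1+c_1t$ on $[-w,w]$, so $q^-(x,1)=\epsilon\varphi/(1+c_1t)$. The mean is constant. By \eqref{eq:tail},
\[
\rho^-(x,1)=\text{const}+\frac{c_\Lambda\epsilon^2\varphi^2}{2(1+c_1t)},\qquad\tau=\text{const}+\tfrac12\rho^-(x,1).
\]

\emph{Family 3.} Let $\chi$ be smooth and compactly supported, with $\chi(u)=e^u-1-u$ on $[0,1]$. Define $\widetilde F_0$ by its quantile function
\[
\widetilde F_0^{-1}(\alpha+u)=u+\epsilon^{1+\beta}\chi'(u/\epsilon),\qquad -\alpha<u<1-\alpha .
\]
The derivative of this function is $1+\epsilon^\beta\chi''(u/\epsilon)$. It tends to one uniformly and is $\beta$-H\"older with a constant independent of $\epsilon$. So the same is true of the density of $\widetilde F_0$ on its support. For small $h$, we have $\widetilde F_0=F_0$ outside $[-w,w]$. Let $p\equiv1$, $e\equiv1/2$, and
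\[
F(\cdot\mid x,1)=\widetilde F_0-\epsilon t\varphi G_0 .
\]
Then $q^-(x,1)=\epsilon t\varphi+\epsilon^{1+\beta}\chi'(t\varphi)$, and the mean is constant. Since $\int_0^{q^-}y\,dF=\int_0^{\epsilon t\varphi}\widetilde F_0^{-1}(\alpha+u)\,du$,
\[
\rho^-(x,1)=\text{const}+c_\Lambda\big\{\tfrac12\epsilon^2t^2\varphi^2+\epsilon^{2+\beta}\chi(t\varphi)\big\},\qquad\tau=\text{const}+\tfrac12\rho^-(x,1).
\]

For small $h$, the outcome densities in all three families lie in $[1/2,2]$ on their supports and are uniformly $\beta$-H\"older within $w/2$ of both quantiles. Each of $q^\pm$ and $\rho^\pm$ is a constant plus, on each cube, $h^s$ times a smooth function of $\varphi$ that vanishes at zero and has bounded derivatives. The same holds for $e$ with $h^{s_e}$. So Assumptions \ref{as:reg} and \ref{as:smooth} hold with some $M_0$, whatever the parameters of the cubes.

\medskip\noindent\textbf{Step 2. Two priors that cannot be distinguished.}
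Use a family $i$ with $\zeta_i=\zeta$. If $s_e\ge s$, take $i\in\{2,3\}$, so that $p\equiv1$ and $e\equiv1/2$. Put $\varsigma=1$ for Families 1 and 2, and $\varsigma=\epsilon$ for Family 3. Choose $h$ so that $k\asymp n^{1+\eta}\varsigma^2$.

Let $g(t)=k\int_{\text{cube}}p\tau$. By the formulas in Step 1, $g$ varies by at most $C\varsigma$ on $[0,1]$. Also, uniformly on $[0,1]$, $|g^{(\kappa)}|$ is of exact order $h^{s+s_e}$, $h^{2s}$ and $h^{(2+\beta)s}$ in the three families. In each case this order is $n^{-(1+\eta)\zeta}$.

Let $\varpi_0$ and $\varpi_1$ be the laws of $j/\kappa$, where $j$ is Binomial$(\kappa,1/2)$ conditioned on its parity. By the mean value theorem for finite differences, every smooth $g$ satisfies
\[
\Big|\int g\,d(\varpi_1-\varpi_0)\Big|=2^{1-\kappa}\kappa^{-\kappa}|g^{(\kappa)}(\bar t)|\quad\text{for some }\bar t\in[0,1].
\]
In particular, the two laws share all moments of order below $\kappa$. Label them and choose $y_0$ so that
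\[
\int g\,d\varpi_1=b_n,\qquad\int g\,d\varpi_0=-b_n,\qquad b_n\asymp n^{-(1+\eta)\zeta}.
\]
Under the first prior the parameters of all cubes are drawn independently from $\varpi_0$. Under the second they are drawn from $\varpi_1$.

We pass from one prior to the other one cube at a time. Fix the parameters of the other cubes, and let $P_t$ be the law of one observation. In every family the joint density of $Z$ is affine in $t$. So $dP_t/dP_0=1+t\psi$, where $P_0\psi=0$, $|\psi|\le C\varsigma$, and $\psi$ vanishes off the cube. Hence $nP_0\psi^2\le Cn^{-\eta}$. By moment matching,
\[
\int\prod_{i=1}^n(1+t\psi(Z_i))\,d(\varpi_1-\varpi_0)(t)
=\sum_{\mathcal I:\,|\mathcal I|\ge\kappa}\Big(\int t^{|\mathcal I|}d(\varpi_1-\varpi_0)\Big)\prod_{i\in\mathcal I}\psi(Z_i).
\]
The products are orthogonal under $P_0^n$, and the coefficients are at most one in absolute value. So the squared $L^2(P_0^n)$ norm is at most $\sum_{j\ge\kappa}\binom nj(P_0\psi^2)^j\le(Cn^{-\eta})^\kappa$. Summing over the $k\le Cn^2$ cubes, the total variation distance between the two mixture laws of the sample is at most $Cn^{2-\eta\kappa/2}$, which tends to zero.

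\medskip\noindent\textbf{Step 3. From testing to regret.}
Put $v=b_n^{\nu/(1-\nu)}$. Let $S$ be a union of $\lfloor kv\rfloor$ cubes, and let $\Pi=\{0,\one_S\}$. By \eqref{eq:eta},
\[
kv\,b_n^2/\varsigma^2\ge c\,n\,b_n^{(2-\nu)/(1-\nu)}\to\infty .
\]
As $b_n\le C\varsigma$, also $kv\to\infty$. The advantage of $\one_S$ over $0$ is $k^{-1}\sum g(t)$, where the sum is over the cubes in $S$. By Chebyshev's inequality, with probability tending to one, this advantage is at most $-vb_n/2$ under the first prior and at least $vb_n/2$ under the second.

On these events the inferior policy has regret at least $vb_n/2$. Assumption \ref{as:margin} also holds there, because $\PP(X\in S)\le v=(vb_n)^\nu$.

Any rule with values in $\Pi$ is a test between the two mixtures. By Step 2, its two error probabilities sum to at least $1-o(1)$. So under one of the priors, with probability at least $1/2-o(1)$, the distribution drawn satisfies all the assumptions and the rule incurs regret at least $vb_n/2$. For large $n$ this gives
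\[
\mathfrak R_n(1,\nu)\ge vb_n/5=b_n^{1/(1-\nu)}/5\ge c\,n^{-(1+\eta)\zeta/(1-\nu)}.
\]
Since $\eta$ can be taken arbitrarily small, the proof is complete. \qed

\subsection{Proof of Proposition \ref{prop:first}}

Use the notation of Section \ref{sec:lb2}, with $p\equiv1$, $e\equiv1/2$ and $F(\cdot\mid x,1)=F_0-\epsilon t\varphi G_0$. Now the parameters $t$ are independent uniform signs. Then $q^-(x,1)=\epsilon t\varphi$ and $\rho^-(x,1)=\text{const}+c_\Lambda\epsilon^2\varphi^2/2$. So $\tau_\Delta$ does not depend on the signs, and Assumptions \ref{as:reg} and \ref{as:smooth} hold as before. Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cnh^{2s+d}$. Choose $h\asymp n^{-1/(2s+d)}$ so that the total variation distance is at most $1/2$.

Consider the function $H$ of Proposition \ref{prop:bias} for the treated arm and the first fold. The outcome density is one on $[-w,w]$, so
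\[
H\ge\tfrac14\min\{|\wh q-q|,w/2\}^2 .
\]
Whatever $\wh q$ is, the values of $H(x)$ under $t=1$ and $t=-1$ therefore sum to at least $\epsilon^2\varphi(x)^2/4$. By the total variation bound, each cube satisfies $\int_{\text{cube}}H\ge\frac18\epsilon^2\int_{\text{cube}}\varphi^2$ with probability at least $1/4$. Hence at least one eighth of the cubes do so with probability at least $1/7$. On that event $\int H\ge c\epsilon^2$.

Since $\wh\omega=\omega=1$, equation \eqref{eq:B} shows that the functions $H$ of both arms and all folds enter the bias of $\wh\Gamma_\Delta$ with a negative sign. So with probability at least $1/7$, the bias of $\PP_n\wh\Gamma_\Delta$, computed fold by fold given the training data, is at most $-2c_2\epsilon^2$. Here $c_2>0$ does not depend on $y_0$. Choose $y_0$ so that $\E\tau_\Delta(X)=c_2\epsilon^2$.

The scores are bounded, so the sampling error in each fold is $O_P(n^{-1/2})$. This is $o_P(\epsilon^2)$ because $s<d/2$. Thus $\PP_n\wh\Gamma_\Delta<0$ with probability at least $1/7-o(1)$. In that case the rule treats no one and incurs regret $c_2\epsilon^2\asymp n^{-2s/(2s+d)}$. \qed

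\end{document}
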